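\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\wt}{\operatorname{wt}}
\newcommand{\del}{\operatorname{delay}}
\newcommand{\Phr}{\operatorname{Phr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\title{Approval Rankings Read to Individual Depths:\\
The Optimal Core Stability Factor Is $\Theta(\log\log m)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study core stability of rankings under approval preferences, building on Lin and Wang~[arXiv~2026], whose theorem makes every prefix of the sequential Phragm\'en ranking $2$-stable.
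That guarantee concerns voters who all read the same number of positions.
We ask what remains when each voter stops at a depth of her own, unknown to the rule, and is entitled to a share of each position she reads.
Up to an additive $1$, the stability factor of a ranking then equals its \emph{delay}: the least $\lambda$ such that, for every nonempty set $T$ of candidates, the average voter needs at most $\lambda|T|$ positions to see as many approved candidates as she has in $T$.
We prove that the optimal worst-case delay with $m$ candidates is $\Theta(\log\log m)$.
The upper bound allows weighted voters, is achieved in polynomial time for rational weights, and is compatible with $(2+\varepsilon)$-stability of every prefix for any fixed $\varepsilon>0$.
The lower bound applies to every rule, even with unweighted voters.
The worst-case delay of sequential Phragm\'en itself is $\Theta(\log m)$.
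\end{abstract}

\section{Introduction}

Approval ballots are often used to produce a ranking, such as the order in which proposals or questions are displayed~\cite{skowron2017,israel2021}.
The usual way to make a ranking proportional is to treat each prefix as a committee and require it to represent the voters.
One of the strongest such requirements is core stability~\cite{aziz2017}, under which no group can use its share of the seats to obtain a set that all of its members prefer.
Testing one prefix at a time supposes that everyone stops reading at the same place.
In a displayed list, however, one voter may read five positions and another five hundred, and both may have a complaint that the same alternative would resolve.

Stability is well understood for a single committee.
A committee is $\lambda$-stable if no group can object when its share of the seats is divided by $\lambda$.
Jiang, Munagala, and Wang~\cite{jiang2020} obtained a constant $\lambda$ for all monotone preferences, and Gao, Sun, and Vondr\'ak~\cite{gao2026} obtained $3.651$ for approval preferences.
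Lin and Wang~\cite{linwang2026} proved that sequential Phragm\'en is $2$-stable, and Becker, Greger, and Peters~\cite{becker2026} proved that a $1$-stable committee always exists.
Since sequential Phragm\'en does not use the committee size, the theorem of Lin and Wang holds for all prefixes of one ranking.
It can therefore be read as a tail bound.
Call the number of positions a voter must read to be as satisfied as with a set $T$ her \emph{catch-up time}.
Their theorem says that the catch-up time exceeds $k$ for less than a $2|T|/k$ fraction of the voters.
This is exactly what Markov's inequality would give if the average catch-up time were at most $2|T|$.
Is there a ranking whose average catch-up time is $O(|T|)$ for every $T$?
The question is equivalent to asking for a constant stability factor when voters read to different depths.
To our knowledge it has not been considered before.
With $m$ candidates, summing the tail bound gives $O(|T|\log m)$, and the same summation would give no better order even if every prefix were $1$-stable.

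We prove that the right bound is $\Theta(|T|\log\log m)$.
Every weighted approval election has a single ranking whose average catch-up time is $O(|T|\log\log m)$ for all $T$, and for rational weights it can be found in polynomial time (Theorem~\ref{thm:main}).
At the cost of a factor $O(1/\varepsilon)$, every prefix can also be made $(2+\varepsilon)$-stable (Corollary~\ref{cor:both}).
Conversely, there are unweighted elections in which every ranking has average catch-up time $\Omega(|T|\log\log m)$ for some $T$ (Theorem~\ref{thm:lower}).
Thus no rule has a constant stability factor for individual depths.
Sequential Phragm\'en loses the full factor $\Theta(\log m)$ in the worst case, already against a single candidate (Theorem~\ref{thm:phragmen}).

\paragraph{Our Technique.}
We group the depths into $J=O(\log m)$ scales of geometrically increasing size.
Applying $2$-stability at each scale charges every candidate of $T$ up to $J$ times, although each voter catches up only once.
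To avoid this, we give each voter a price that never decreases from one scale to the next, and we choose fractional committees for all scales together.
A concave program, whose weights on the scales come from a fixed point, keeps the total price of each candidate not yet used at $O(\log J)$.
The bound arises as a harmonic sum.
We round the fractional committees and run sequential Phragm\'en for nested groups of voters whom the rounding serves badly.
Candidates that the construction has already used are charged through $2$-stability, on only $O(\log J)$ scales each.

For tightness, we place families of candidates at the leaves of a binary tree and assign one class of voters to each level of the tree.
At a typical depth in the ranking, half of the classes ask for candidates from pairwise disjoint subtrees, so most of them must wait.
The classes that wait at different depths along a common root-to-leaf path can then combine their claims on the family at its leaf.

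\paragraph{Additional Related Work.}
Proportional rankings were introduced by Skowron et al.~\cite{skowron2017}.
Recent work gives prefix guarantees for additive utilities~\cite{skowron2026} and for ranked preferences over leaderboard entries~\cite{haghtalab2026}, and studies the compatibility of proportional prefixes with efficiency~\cite{beckerfrank2026}.
These guarantees are stated for one prefix at a time.
Average catch-up time is the objective of generalized min-sum set cover~\cite{azar2009,bansal2010}, in which each voter has a known number of approved candidates that she must see.
In our problem these numbers come from an unknown set $T$, and one ranking must serve all choices of $T$.

Several ingredients of our upper bound come from earlier work.
Concatenating solutions of doubling size is standard in incremental optimization~\cite{lin2010}.
The logarithm of one plus a voter's utility was used for approximate cores by Fain, Munagala, and Shah~\cite{fain2018}.
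Rounding a random committee and then serving the unlucky voters separately follows Jiang, Munagala, and Wang~\cite{jiang2020}.
All properties of sequential Phragm\'en that we use are taken from Lin and Wang~\cite{linwang2026}.

\section{Model}\label{sec:model}

An election has a set $\cC$ of $m\ge4$ candidates and a finite nonempty set $\cN$ of voters.
Voter $i$ has weight $w_i>0$ and approves the set $A_i\subseteq\cC$.
Her utility for $D\subseteq\cC$ is $u_i(D)=|A_i\cap D|$.
We write $\wt(S)$ for the total weight of $S\subseteq\cN$, put $n=\wt(\cN)$, and let $\cN(c)$ be the possibly empty set of voters who approve $c$.
The election is unweighted if all weights are $1$.
We use $\log$ for the logarithm to base $2$.

A committee $W$ of size $k$ is \emph{$\lambda$-stable} if, for every nonempty $T\subseteq\cC$, the voters with $u_i(T)>u_i(W)$ have total weight less than $\lambda n|T|/k$.
A \emph{ranking} $\sigma$ is a linear order of $\cC$.
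Its first $k$ candidates form the prefix $\sigma[k]$, where $\sigma[0]=\varnothing$ and $\sigma[k]=\cC$ for $k\ge m$.
A voter who reads $k_i$ positions is entitled to a $w_i/n$ share of each of them, and hence to $w_ik_i/n$ seats.

\begin{definition}[Depth Stability and Delay]\label{def:delay}
For $\lambda>0$, a ranking $\sigma$ is \emph{$\lambda$-depth-stable} if, for all nonnegative integer depths $(k_i)_{i\in\cN}$ and every nonempty $T\subseteq\cC$,
\begin{equation}\label{eq:depth}
  \sum_{i:\,u_i(T)>u_i(\sigma[k_i])}w_ik_i<\lambda n|T|.
\end{equation}
The \emph{catch-up time} of voter $i$ and the \emph{delay} of $\sigma$ are
\[
  \tau_i(T)=\min\{k\ge0:u_i(\sigma[k])\ge u_i(T)\},
  \qquad
  \del(\sigma)=\max_{\varnothing\ne T\subseteq\cC}\frac{\sum_{i\in\cN}w_i\tau_i(T)}{n|T|}.
\]
\end{definition}

When all depths equal $k\in\{1,\ldots,m\}$, condition~\eqref{eq:depth} is the $\lambda$-stability of $\sigma[k]$.
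The next lemma lets us work with delay throughout.

\begin{lemma}\label{lem:equivalence}
If $\del(\sigma)\le\lambda$, then $\sigma$ is $\lambda$-depth-stable.
If $\sigma$ is $\lambda$-depth-stable, then $\del(\sigma)<\lambda+1$.
\end{lemma}

\begin{proof}
Voter $i$ appears in~\eqref{eq:depth} exactly when $k_i<\tau_i(T)$.
The left-hand side is therefore zero or strictly less than $\sum_iw_i\tau_i(T)$, which gives the first claim.
For $k_i=\max\{0,\tau_i(T)-1\}$, the left-hand side is at least $\sum_iw_i\tau_i(T)-n$.
Since $|T|\ge1$, this gives the second claim.
\end{proof}

\section{The ranking rule}\label{sec:rule}

Our rule calls weighted sequential Phragm\'en~\cite{brill2024,linwang2026} as a subroutine.
That rule maintains a load $\ell_i$ for each voter, initially zero.
At height $z$, voter $i$ \emph{contributes} $w_i\max\{0,z-\ell_i\}$ to each candidate she approves.
The \emph{funding height} of a candidate is the height at which its contributions sum to one.
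Each round elects a remaining candidate of least funding height $z$ and replaces the load of each of its supporters by $\max\{\ell_i,z\}$.
The elected heights are nondecreasing, and the rule takes polynomial time for rational weights~\cite{linwang2026}.
Ties are broken arbitrarily, and candidates without supporters are elected last.
We call the order of election the \emph{Phragm\'en ranking}.

For $S\subseteq\cN$, $D\subseteq\cC$, and an integer $k\ge0$, let $\Phr(S,D,k)$ consist of the first $\min\{k,|D|\}$ candidates elected when the voters are restricted to $S$ and the candidates to $D$.
We need two of its properties.

\begin{lemma}[Lin and Wang~\cite{linwang2026}]\label{lem:phragmen}
Let $Y=\Phr(S,D,k)$.
If $k\ge1$, then every $T\subseteq D$ satisfies
\begin{equation}\label{eq:stable}
  \wt\bigl(\{i\in S:u_i(T)>u_i(Y)\}\bigr)\le\frac{2\wt(S)|T|}{k}.
\end{equation}
For every $k\ge0$ and $c\in D\setminus Y$,
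\begin{equation}\label{eq:loser}
  \sum_{i\in S\cap\cN(c)}\frac{w_i}{1+u_i(Y)}\le\frac{4\wt(S)}{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Both left-hand sides vanish if $Y$ contains every candidate of $D$ approved by some voter in $S$.
Inequality~\eqref{eq:loser} is also immediate if $k=0$ or $S\cap\cN(c)=\varnothing$.
In the remaining cases, \eqref{eq:stable} is Theorem~1 of~\cite{linwang2026}.
Lemmas~1 and~2 of that paper, with $R=\{c\}$, give a number $L\ge k/\wt(S)$ and, for each $i\in S$, nonnegative gaps $d_{i,1},\ldots,d_{i,u_i(Y)+1}$ with sum $L$ such that
\[
  \sum_{i\in S\cap\cN(c)}w_i\sum_jd_{i,j}^2<2L.
\]
Cauchy--Schwarz gives $\sum_jd_{i,j}^2\ge L^2/(1+u_i(Y))$.
The left-hand side of~\eqref{eq:loser} is thus less than $2/L\le2\wt(S)/k\le4\wt(S)/(k+1)$.
\end{proof}

Scaling all weights changes neither the delay nor the Phragm\'en ranking, so we assume $n=1$ in this section and the next.
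Put
\[
  J=\lceil\log m\rceil+1\ge3,
  \qquad
  K=\lceil\log J\rceil+2\ge4.
\]
The \emph{scales} are $0,\ldots,J-1$, and scale $b$ corresponds to depths of order $2^b$.
Given a chain $C_0\supseteq\cdots\supseteq C_{J-1}$ of candidate sets, a \emph{plan} $x$ consists of one vector $x_b\in[0,1]^{\cC}$ for each scale, with $x_b(c)=0$ for $c\notin C_b$.
Write $|x_b|=\sum_cx_b(c)$ and $u_i(x_b)=\sum_{c\in A_i}x_b(c)$.
The \emph{price} of voter $i$ and the \emph{total price} of candidate $c$ at scale $a$ are
\[
  p_i(a;x)=\max_{b\le a}\frac{2^b}{1+u_i(x_b)},
  \qquad
  \Pi_a(c;x)=\sum_{i\in\cN(c)}w_i\,p_i(a;x).
\]
Sets $Z_b\subseteq C_b$ form a plan $Z$ through their indicator vectors.

Algorithm~\ref{alg:ranking} first elects Phragm\'en committees $Y_b$ of doubling size.
From the candidates that these leave available, it chooses sets $Z_b$ that keep total prices low.
The sets $D_b$ record the candidates whose total price is no longer controlled at scale $b$.
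Finally, $V_b$ serves the few voters who value the older candidates of this kind highly.
We set $D_b=\varnothing$ for $b<0$.

\begin{algorithm}[H]
\caption{A ranking with small delay}\label{alg:ranking}
\begin{algorithmic}[1]
\REQUIRE A weighted approval election with $n=1$.
\ENSURE A ranking of $\cC$.
\STATE $P_{-1}\leftarrow\varnothing$.
\FOR{$b=0,\ldots,J$}
  \STATE $Y_b\leftarrow\Phr(\cN,\cC\setminus P_{b-1},2^b)$ and $P_b\leftarrow P_{b-1}\cup Y_b$.
\ENDFOR
\STATE For the chain $C_b=\cC\setminus P_{b+1}$, compute the sets $O_b$ of Lemma~\ref{lem:convex} and the sets $Z_b$ of Lemma~\ref{lem:rounding}.
\FOR{$b=0,\ldots,J-1$}
  \STATE $D_b\leftarrow P_{b+1}\cup O_b\cup Z_0\cup\cdots\cup Z_b$ and $E_b\leftarrow D_{b-2K}\setminus P_b$.
  \STATE $Q_b\leftarrow\{i\in\cN:u_i(E_b)>u_i(Y_{b+1})\}$ and $V_b\leftarrow\Phr(Q_b,\cC,2^b)$.
  \STATE $W_b\leftarrow P_{b+1}\cup Z_b\cup V_b$.
\ENDFOR
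\STATE \textbf{return} the candidates of $W_0,W_1,\ldots,W_{J-1}$ in this order, omitting repetitions.
\end{algorithmic}
\end{algorithm}

Since $2^{J-1}\ge m$, we have $W_{J-1}=\cC$, so the output is a ranking.
The order within each $W_b$ is arbitrary.

\begin{theorem}\label{thm:main}
For every weighted approval election with $m\ge4$ candidates, Algorithm~\ref{alg:ranking} returns a ranking with delay $O(\log\log m)$.
For rational weights, it runs in polynomial time.
\end{theorem}

\section{The $O(\log\log m)$ Guarantee}\label{sec:proof}

Lemma~\ref{lem:fractional} shows that some plan has size $O(2^b)$ at each scale $b$ and total prices $O(K)$, apart from the candidates it uses in full.
Lemma~\ref{lem:convex} computes such a plan with a larger set of exceptions, and Lemma~\ref{lem:rounding} makes it integral.
These three lemmas hold for an arbitrary chain $C_0\supseteq\cdots\supseteq C_{J-1}$.
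We then split an alternative $T$ according to the scales at which its candidates become exceptions.

\begin{lemma}\label{lem:fractional}
There is a plan $x$ such that $|x_b|\le2\cdot2^b$ for all $b$, and $\Pi_a(c;x)\le K$ whenever $c\in C_a$ and $x_b(c)<1$ for all $b\le a$.
\end{lemma}

\begin{proof}
The function
\[
  v_i(a;x)=\frac1{p_i(a;x)}=\min_{b\le a}\frac{1+u_i(x_b)}{2^b}
\]
is positive and concave in $x$.
Let $\Delta$ be the set of probability vectors $\pi$ on the scales with $\pi_b\ge1/(2J)$ for all $b$, and define
\[
  \Gamma_\pi(x)=\sum_b\pi_b\frac{|x_b|}{2^b},
  \qquad
  \Phi_\pi(x)=\sum_a\pi_a\sum_{i\in\cN}w_i\ln v_i(a;x)-\Gamma_\pi(x).
\]
Both functions are continuous in $(\pi,x)$.
The first is linear in $\pi$, the second is concave in $x$, and both $\Delta$ and the set of plans are compact and convex.
By Kakutani's fixed-point theorem, there is a pair $(\pi,x)$ such that $x$ maximizes $\Phi_\pi$ over all plans and $\pi$ maximizes $\Gamma_\pi(x)$ over $\Delta$.

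We first bound the sizes.
Replacing $x$ by $(1-\varepsilon)x$ multiplies each $v_i(a;x)$ by at least $1-\varepsilon$.
The optimality of $x$ gives $\ln(1-\varepsilon)+\varepsilon\Gamma_\pi(x)\le0$, and letting $\varepsilon\to0$ yields $\Gamma_\pi(x)\le1$.
For each $b$, some vector in $\Delta$ puts mass at least $1/2$ on $b$.
The optimality of $\pi$ therefore gives $|x_b|/2^b\le2$.

Now let $a$ and $c$ be as in the statement, and write $\pi[b,a]=\pi_b+\cdots+\pi_a$.
Obtain $x'$ from $x$ by increasing $x_b(c)$ by $\varepsilon2^b/\pi[b,a]$ for every $b\le a$.
Since $c\in C_b$ for these scales, $x'$ is a plan for small $\varepsilon>0$.
For $b<a$ we have $\pi_b/\pi[b,a]\le\ln(\pi[b,a]/\pi[b+1,a])$, and hence
\begin{equation}\label{eq:harmonic}
  \Gamma_\pi(x')-\Gamma_\pi(x)
  =\varepsilon\sum_{b\le a}\frac{\pi_b}{\pi[b,a]}
  \le\varepsilon\bigl(1+\ln(2J)\bigr)\le\varepsilon K.
\end{equation}

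Consider a voter $i\in\cN(c)$.
Let $v=v_i(a;x)$, and let $s$ be the first scale with $(1+u_i(x_s))/2^s=v$.
Then $v_i(a';x)=v$ for every $a'$ with $s\le a'\le a$.
For $s\le b\le a$, the term $(1+u_i(x_b))/2^b$ is at least $v$ and increases by $\varepsilon/\pi[b,a]\ge\varepsilon/\pi[s,a]$.
For $b<s$, it is strictly larger than $v$.
Thus, for small $\varepsilon$,
\[
  v_i(a';x')\ge v+\frac{\varepsilon}{\pi[s,a]}
  \qquad(s\le a'\le a).
\]
No value $v_j(a';x)$ decreases for any voter $j$ or scale $a'$, and voter $i$ adds to the first term of $\Phi_\pi$ at least
\[
  w_i\,\pi[s,a]\ln\Bigl(1+\frac{\varepsilon}{v\,\pi[s,a]}\Bigr)
  =\varepsilon w_i\,p_i(a;x)-O(\varepsilon^2).
\]
Summing over $\cN(c)$ and using~\eqref{eq:harmonic} gives
\[
  0\ge\Phi_\pi(x')-\Phi_\pi(x)\ge\varepsilon\bigl(\Pi_a(c;x)-K\bigr)-O(\varepsilon^2).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ completes the proof.
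\end{proof}

The algorithm need not find the fixed point.
Its existence shows that a convex program is feasible, and we solve that program approximately.

\begin{lemma}\label{lem:convex}
There are a plan $x$ and sets $O_0\subseteq\cdots\subseteq O_{J-1}$ such that, for every scale $a$,
\[
  |x_a|\le3\cdot2^a,
  \qquad
  |O_a|\le6J\,2^a,
  \qquad
  \Pi_a(c;x)\le8K\quad(c\in C_a\setminus O_a).
\]
For rational weights, they can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $\Psi(x)$ be the maximum of the functions
\[
  \frac{|x_a|}{2^a}-2
  \qquad\text{and}\qquad
  \ln\frac{\Pi_a(c;x)}{K}-J\sum_{b\le a}x_b(c),
\]
over all scales $a$ and all $c\in C_a$ with $\cN(c)\ne\varnothing$.
The plan of Lemma~\ref{lem:fractional} has $\Psi(x)\le0$.
Indeed, if $x_b(c)=1$ for some $b\le a$, then the second function is negative because $\Pi_a(c;x)\le2^a$ and $a<J$.

Each $\ln p_i(a;x)$ is a maximum of convex functions that are $1$-Lipschitz in the $\ell_1$ norm.
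Taking the logarithm of a positive weighted sum of exponentials preserves both properties.
Hence $\Psi$ is convex and $(J+1)$-Lipschitz on a unit cube of dimension at most $Jm$.
For rational weights, its values and subgradients can be approximated in polynomial time.
The projected subgradient method~\cite{nesterov2004} then finds, in polynomial time, a rational plan with $\Psi(x)\le1$.

Any plan with $\Psi(x)\le1$ has $|x_a|\le3\cdot2^a$.
Put $O_a=\{c:\sum_{b\le a}x_b(c)>1/J\}$.
These sets are nested, and $|O_a|\le J\sum_{b\le a}|x_b|\le6J\,2^a$.
Every $c\in C_a\setminus O_a$ satisfies $\Pi_a(c;x)\le\exp(2)K\le8K$.
\end{proof}

Independent rounding may leave a voter with little utility at some scale $b$.
Her price is then at most $2^b$, so the failure matters only until her fractional price exceeds $2^b$.
The next lemma uses this to repair the failures at all scales with a total price of $O(K)$.

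\begin{lemma}\label{lem:rounding}
Let $x$ and $O_a$ be as in Lemma~\ref{lem:convex}.
There are sets $Z_b\subseteq C_b$ with $|Z_b|\le7\cdot2^b$ such that, for every scale $a$,
\[
  \Pi_a(c;Z)\le40K
  \qquad\bigl(c\in C_a\setminus(O_a\cup Z_0\cup\cdots\cup Z_a)\bigr).
\]
For rational weights, they can be computed in polynomial time.
\end{lemma}

\begin{proof}
Abbreviate $p_i(a)=p_i(a;x)$, which is nondecreasing in $a$ and at most $2^a$.
For $b\le a$, define
\[
  N_{b,a}=\{i\in\cN:p_i(a)\le2^b\},
  \qquad
  \eta_{b,a}=\frac1J+\sum_{i\in N_{b,a}}w_i\frac{p_i(b)}{2^b}.
\]
For fixed $b$, both are nonincreasing in $a$, and $1/J\le\eta_{b,a}\le2$.
For fixed $a$, a geometric sum gives
\begin{equation}\label{eq:overlap}
  \sum_{b\le a}\eta_{b,a}
  \le1+\sum_{i\in\cN}w_i\sum_{b:\,2^b\ge p_i(a)}\frac{p_i(a)}{2^b}\le3.
\end{equation}

Fix $b$.
As $a$ ranges over $b,\ldots,J-1$, the integer $\lfloor\log\eta_{b,a}\rfloor$ takes at most $K$ values.
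Let $I_b$ contain the first scale $a$ at which each value occurs.
Form a random set $X_b$ by including each candidate $c$ independently with probability $x_b(c)$.
Call voter $i$ \emph{unlucky} at scale $b$ if
\[
  1+u_i(X_b)<\frac{1+u_i(x_b)}2.
\]
The variable $u_i(X_b)$ has mean $\mu=u_i(x_b)$ and variance at most $\mu$.
By Chebyshev's inequality, $i$ is unlucky with probability at most $4\mu/(1+\mu)^2\le4p_i(b)/2^b$.
Let $U_{b,a}$ be the set of unlucky voters in $N_{b,a}$.
Its expected weight is at most $4\eta_{b,a}$, so
\begin{equation}\label{eq:seats}
  |X_b|+\sum_{a\in I_b}\frac{2^b\wt(U_{b,a})}{K\eta_{b,a}}
\end{equation}
has expectation at most $3\cdot2^b+4\cdot2^b$.
Fix an outcome for which~\eqref{eq:seats} is at most $7\cdot2^b$.
The method of conditional expectations finds one in polynomial time, since the distribution of a sum of independent Bernoulli variables can be computed by dynamic programming.
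Set
\[
  k_{b,a}=\Bigl\lfloor\frac{2^b\wt(U_{b,a})}{K\eta_{b,a}}\Bigr\rfloor,
  \qquad
  Z_b=X_b\cup\bigcup_{a\in I_b}\Phr(U_{b,a},C_b,k_{b,a}).
\]
Then $Z_b\subseteq C_b$ and $|Z_b|\le7\cdot2^b$.

For each $a\ge b$, there is an $a'\in I_b$ with $a'\le a$ and $\eta_{b,a'}\le2\eta_{b,a}$.
In particular, $U_{b,a}\subseteq U_{b,a'}$.
Applying~\eqref{eq:loser} to the committee elected for $U_{b,a'}$ shows that every $c\in C_b\setminus Z_b$ satisfies
\begin{equation}\label{eq:repair}
  \sum_{i\in U_{b,a}\cap\cN(c)}w_i\frac{2^b}{1+u_i(Z_b)}
  \le\frac{4\cdot2^b\wt(U_{b,a'})}{k_{b,a'}+1}
  \le4K\eta_{b,a'}\le8K\eta_{b,a}.
\end{equation}
A voter outside $U_{b,a}$ either is not unlucky at scale $b$ or has $p_i(a)>2^b$.
In both cases, $2^b/(1+u_i(Z_b))\le2p_i(a)$.
Consequently, every voter satisfies
\[
  p_i(a;Z)\le2p_i(a)+\sum_{b\le a:\,i\in U_{b,a}}\frac{2^b}{1+u_i(Z_b)}.
\]
A candidate $c$ as in the statement lies in $C_b\setminus Z_b$ for all $b\le a$.
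Summing with weights over $\cN(c)$ and using Lemma~\ref{lem:convex}, \eqref{eq:repair}, and~\eqref{eq:overlap} gives $\Pi_a(c;Z)\le16K+24K$.
\end{proof}

It remains to account for the candidates to which Lemma~\ref{lem:rounding} does not apply.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time follows from Lemmas~\ref{lem:convex} and~\ref{lem:rounding} and that of sequential Phragm\'en.
The sets $D_b$ are nested, and Lemma~\ref{lem:rounding} gives
\begin{equation}\label{eq:far-price}
  \Pi_a(c;Z)\le40K\qquad(c\notin D_a).
\end{equation}
Since $|P_{b+1}|\le4\cdot2^b$ and $J\ge3$, we have
\[
  |W_b|\le12\cdot2^b,
  \qquad
  |D_b|\le(4+6J+14)2^b\le12J\,2^b.
\]
As $2^{2K}\ge16J^2$, it follows that $|E_b|\le2^b/J$.
The set $E_b$ is available in the election that produces $Y_{b+1}$, so~\eqref{eq:stable} yields
\begin{equation}\label{eq:few}
  \wt(Q_b)\le\frac{2|E_b|}{2^{b+1}}\le\frac1J.
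\end{equation}

Fix a nonempty set $T$.
Let $S$ consist of the voters with $u_i(T)>u_i(W_b)$ for some $b$, and for $i\in S$ let $b_i$ be the last such scale.
Since $W_{J-1}=\cC$, we have $b_i\le J-2$.
The first $48\cdot2^{b_i}$ positions contain $W_{b_i+1}$, and every voter outside $S$ catches up within $W_0$.
Hence
\begin{equation}\label{eq:dyadic}
  \sum_{i\in\cN}w_i\tau_i(T)\le12+48\sum_{i\in S}w_i2^{b_i}.
\end{equation}

For each scale $b$, define
\[
  M_b=(T\setminus P_{b-1})\cap\bigl((D_b\setminus D_{b-2K})\cup Y_b\bigr),
  \qquad
  R_b=T\setminus D_b.
\]
A candidate of $D_{b-2K}$ lies in $P_{b-1}$, in $Y_b$, or in $E_b$.
Therefore
\[
  T\subseteq P_{b-1}\cup M_b\cup E_b\cup R_b.
\]
On the other hand, $P_{b-1}$, $Y_b$, $Y_{b+1}$, and $Z_b$ are pairwise disjoint subsets of $W_b$.
Comparing these sets in order shows that each $i\in S$ satisfies, for $b=b_i$, at least one of the following:
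\[
  \text{(i) }u_i(M_b)>u_i(Y_b),
  \qquad
  \text{(ii) }i\in Q_b,
  \qquad
  \text{(iii) }u_i(R_b)>u_i(Z_b).
\]
We bound the contribution of each case to $\sum_{i\in S}w_i2^{b_i}$.

For case~(i), $M_b$ is available in the election that produces $Y_b$.
By~\eqref{eq:stable}, the voters with $b_i=b$ in this case have weight at most $2|M_b|/2^b$.
Each candidate belongs to $D_b\setminus D_{b-2K}$ for at most $2K$ scales and to $Y_b$ for at most one.
The contribution is thus at most $2\sum_b|M_b|\le(4K+2)|T|$.

In case~(ii), a voter with $b_i=b$ belongs to $Q_b$ and has $u_i(T)>u_i(W_b)\ge u_i(V_b)$.
By~\eqref{eq:stable} and~\eqref{eq:few}, such voters have weight at most $2|T|/(J2^b)$.
Summing over the $J$ scales gives a contribution of at most $2|T|$.

For case~(iii) and $c\notin D_0$, let $a(c)$ be the last scale $a$ with $c\notin D_a$.
Every $c\in R_b$ has $a(c)\ge b$.
A voter with $b_i=b$ in this case approves at least $1+u_i(Z_b)$ candidates of $R_b$, so
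\[
  2^{b_i}\le\sum_{c\in A_i\cap R_b}\frac{2^b}{1+u_i(Z_b)}
  \le\sum_{c\in A_i\cap(T\setminus D_0)}p_i(a(c);Z).
\]
The last expression does not depend on $b_i$.
Summing it with weights over all voters and applying~\eqref{eq:far-price} bounds the contribution by $40K|T|$.

The three cases total $(44K+4)|T|\le45K|T|$.
By~\eqref{eq:dyadic}, the delay is at most $12+2160K=O(\log\log m)$.
\end{proof}

Interleaving this ranking with the Phragm\'en ranking retains almost all of the guarantee for a common depth.

\begin{corollary}\label{cor:both}
For $0<\varepsilon\le1$, every weighted approval election with $m\ge4$ candidates has an $O(\varepsilon^{-1}\log\log m)$-depth-stable ranking in which every nonempty prefix is $(2+\varepsilon)$-stable.
For rational weights, it can be computed in polynomial time.
\end{corollary}

\begin{proof}
Let $s=\lceil2/\varepsilon\rceil+2$.
Fill each position divisible by $s$ with the first unused candidate of the ranking from Theorem~\ref{thm:main}.
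Fill every other position with the first unused candidate of the Phragm\'en ranking.
The first $k$ positions contain the first $\lfloor k/s\rfloor$ candidates of the former and the first $k-\lfloor k/s\rfloor\ge k(s-1)/s$ candidates of the latter.
Catch-up times therefore grow by a factor of at most $s$, and Lemma~\ref{lem:equivalence} gives depth stability.
Since $2s/(s-1)<2+\varepsilon$, inequality~\eqref{eq:stable} gives the stability of each prefix.
\end{proof}

\section{Tightness}\label{sec:tightness}

We show that the order $\log\log m$ is optimal among all rankings, and then determine the order of the delay of sequential Phragm\'en.
Both constructions use unweighted voters.

\begin{theorem}\label{thm:lower}
For every sufficiently large $m$, there is an unweighted approval election with $m$ candidates in which every ranking has delay $\Omega(\log\log m)$.
\end{theorem}

\begin{proof}
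Fix an integer $\kappa\ge1$, and let
\[
  q=18\kappa,\qquad r=2^q,\qquad h=4qr,\qquad G=2^{hr}.
\]
The voters are the pairs $(j,x)$ with \emph{level} $0\le j<q$ and $x\in\mathbb Z_G$, so $n=qG$.
The candidates form $r$ families
\[
  F_a=\bigl\{(a,y,z):y\in\mathbb Z_G,\ 1\le z\le2^{h(a+1)}\bigr\}
  \qquad(0\le a<r).
\]
For each level $j$ and each $0\le\beta<r/2^{j+1}$, define a \emph{block} and its \emph{modulus} by
\[
  B_{j,\beta}=\bigcup_{a:\,\lfloor a/2^j\rfloor=2\beta+1}F_a,
  \qquad
  g_{j,\beta}=2^{h(r-2^j)+q\beta}.
\]
Thus $B_{j,\beta}$ contains the families whose index has binary digit $j$ equal to one and whose higher digits form the number $\beta$.
Since $q\beta<h/8$, each modulus divides $G$, and
\begin{equation}\label{eq:moduli}
  G/g_{j,\beta}\le2^{h2^j},
  \qquad
  g_{j,\beta'}=2^{q(\beta'-\beta)}g_{j,\beta}.
\end{equation}
Voter $(j,x)$ approves $(a,y,z)\in B_{j,\beta}$ exactly when $y\equiv x\pmod{g_{j,\beta}}$.
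She approves no candidate outside the blocks of level $j$.

Fix a ranking $\sigma$.
We first find a family whose blocks are poorly represented at many levels.
A \emph{test} is an integer triple $(a,o,j)$ such that $0\le a<r$, $h/4\le o<3h/4$, and digit $j$ of $a$ is one.
There are $rhq/4$ tests.
With each test we associate
\[
  t=2^{ha+o},\qquad
  \beta=\lfloor a/2^{j+1}\rfloor,\qquad
  L=\kappa\,t\,g_{j,\beta}.
\]
Call the test \emph{heavy} if $|\sigma[L]\cap B_{j,\beta}|>8L/q$, and \emph{light} otherwise.

To count heavy tests, write $L=\kappa2^{hr+s}$, where
\[
  s=h(a-2^j)+o+q\beta.
\]
Since $0\le o+q\beta<h$, we have $0\le s<hr$, and $b=\lfloor s/h\rfloor$ equals $a-2^j$.
Hence $s$ and $j$ determine the test.
Moreover, digit $j$ of $b$ is zero, and $B_{j,\beta}$ consists of the families $F_{a'}$ for which $j$ is the highest digit where $a'$ and $b$ differ.
Tests with the same $s$ therefore have the same $L$ and pairwise disjoint blocks.
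At most $q/8$ of them are heavy.
In total, at most $rhq/8$ tests are heavy, so at least $rhq/8$ are light.
There are $rh/2$ pairs $(a,o)$, and we fix one for which at least $q/4$ levels give light tests.
This fixes $t$, and we call those levels light.

We next construct the alternatives.
Let $j$ be a light level with associated $\beta$.
For $y\in\mathbb Z_G$, let $H_{j,y}$ be the set of candidates that voter $(j,y)$ approves in the blocks $B_{j,\beta'}$ with $\beta'<\beta$.
Define
\[
  T_y=\{(a,y,z):1\le z\le t\}\cup\bigcup_{j\text{ light}}H_{j,y}.
\]
The first set lies in $F_a$ because $o<h$.
A family $F_{a'}$ that meets $H_{j,y}$ has $a'+1\le\beta2^{j+1}\le a-2^j$.
By~\eqref{eq:moduli}, it supplies at most $2^{h(a'+1+2^j)}$ candidates to $H_{j,y}$.
Summing over $a'$ gives $|H_{j,y}|\le2\cdot2^{ha}$.
Since $2q\le2^{h/4}\le2^o$, we obtain
\begin{equation}\label{eq:small-T}
  |T_y|\le t+2q\,2^{ha}\le2t.
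\end{equation}

Fix a light level $j$, with associated $\beta$ and $L$, and put $g=g_{j,\beta}$.
Let $f(x)$ count the candidates of $\sigma[L]$ that voter $(j,x)$ approves in the blocks $B_{j,\beta'}$ with $\beta'\ge\beta$.
A candidate of $B_{j,\beta}$ is approved by a $1/g$ fraction of the voters of level $j$.
By~\eqref{eq:moduli}, a candidate of a later block is approved by at most a $1/(qg)$ fraction of them.
As the test is light, the average of $f$ is at most
\[
  \frac{8L}{qg}+\frac{L}{qg}=\frac{9\kappa t}{q}=\frac t2.
\]
Thus at least $G/2$ values of $x$ have $f(x)<t$.

Take such an $x$, and suppose that $y\equiv x\pmod g$.
The earlier moduli of level $j$ divide $g$, so the candidates that voter $i=(j,x)$ approves in the earlier blocks are exactly those of $H_{j,y}$.
She also approves all $t$ candidates of $T_y\cap F_a$.
Consequently,
\[
  u_i(T_y)\ge|H_{j,y}|+t>|H_{j,y}|+f(x)\ge u_i(\sigma[L]),
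\]
and $\tau_i(T_y)>L$.

Now choose $y$ uniformly from $\mathbb Z_G$.
The congruence holds with probability $1/g$, so each light level contributes at least $(G/2)(L/g)=G\kappa t/2$ to the expectation of $\sum_i\tau_i(T_y)$.
Summing over the light levels and using~\eqref{eq:small-T} shows that some $y$ satisfies
\[
  \sum_{i\in\cN}\tau_i(T_y)\ge\frac{n\kappa t}{8}\ge\frac{\kappa}{16}\,n|T_y|.
\]
Hence $\del(\sigma)\ge\kappa/16=q/288$.

The number of candidates is at most $2^{2hr+1}$, and $2hr+1=8q4^q+1\le2^{3q}$.
Given $m$, take the largest multiple $q$ of $18$ with $3q\le\log\log m$, and add candidates without supporters until there are $m$.
Inserting such candidates into a ranking cannot shorten a catch-up time.
Every ranking therefore has delay at least $(\log\log m-54)/864$.
\end{proof}

For sequential Phragm\'en, the tail bound can be tight up to a constant at many depths for the same alternative.
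In the next construction, groups of decreasing size wait for their first winner, and outside voters keep them from funding their common candidate afterwards.

\begin{theorem}\label{thm:phragmen}
In every weighted approval election, the Phragm\'en ranking has delay at most $3+2\ln m$.
For every sufficiently large $m$, there is an unweighted election with $m$ candidates in which its delay is $\Omega(\log m)$ under every tie-breaking, as witnessed by a set $T$ of size one.
\end{theorem}

\begin{proof}
By~\eqref{eq:stable}, every nonempty $T$ satisfies
\[
  \sum_{i\in\cN}w_i\tau_i(T)
  =\sum_{k=0}^{m-1}\wt\bigl(\{i:\tau_i(T)>k\}\bigr)
  \le n+\sum_{k=1}^{m-1}\frac{2n|T|}{k}
  \le(3+2\ln m)\,n|T|.
\]

For the lower bound, fix $q\ge2$.
Put $d_j=2^{2q-j+4}$ for $1\le j\le q$, and $d_{q+1}=0$.
The candidates are $c^*$, a family $F_0$ of size $d_1$, and families $F_1,\ldots,F_q$ of size $2^q$ each.
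The voters form the following groups, where $1\le j\le q$.
\begin{center}
\begin{tabular}{lll}
\hline
Group & Size & Approval set \\
\hline
$S_j$ & $2^{q-j}$ & $F_j\cup\cdots\cup F_q\cup\{c^*\}$ \\
$H_j$ & $d_j-d_{j+1}$ & $F_1\cup\cdots\cup F_j$ \\
$H_0$ & $d_1$ & $F_0$ \\
\hline
\end{tabular}
\end{center}
There are $n\le3d_1$ voters and at most $4^{q+2}$ candidates.
The family $F_0$ shares no supporter with the other candidates, and its members are elected at heights $1/d_1,2/d_1,\ldots,1$.

Ignoring $F_0$, we claim that the rule elects all of $F_1$, then all of $F_2$, and so on through $F_q$.
We also claim that each selection from $F_j$ increases the height by more than $1/(2d_j)$ and by at most $1/d_j$.
Suppose this holds so far, with current height $z$, and that $F_j$ is the first family not yet exhausted.
The $d_j$ voters in $H_j\cup\cdots\cup H_q$ approve all previous winners and have load $z$.
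The remaining candidates of $F_j$ therefore have a common funding height
\[
  z'\le z+\frac1{d_j}\le\sum_{j'=1}^{j}\frac{2^q}{d_{j'}}<2^{j-q-3}.
\]
Consider the contributions at height $z'$.
The voters in $S_1\cup\cdots\cup S_{j-1}$ approve the last winner, so together they contribute at most $2^q/d_j\le1/16$.
Those in $S_j\cup\cdots\cup S_q$ contribute less than $2^{q-j+1}\cdot2^{j-q-3}=1/4$.
All groups $S_1,\ldots,S_q$ together thus contribute less than $1/2$.
A candidate of a later family has at most $d_j/2$ other supporters, who contribute at most $1/2$, and $c^*$ has none.
None of these candidates is funded at height $z'$, so the next winner belongs to $F_j$.
Its supporters in $H_j\cup\cdots\cup H_q$ contribute $d_j(z'-z)>1/2$, which completes the induction.

The last candidate of $F_j$ is elected at a height above $2^q/(2d_j)=2^{j-q-5}$.
At least $d_12^{j-q-5}$ candidates of $F_0$ precede it.
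For $j<q$, the voters in $S_{j+1}$ have no approved winner up to that point, but they approve $c^*$.
Hence
\[
  \sum_{i\in\cN}\tau_i(\{c^*\})
  \ge\sum_{j=1}^{q-1}2^{q-j-1}\cdot d_12^{j-q-5}
  =\frac{(q-1)d_1}{64}\ge\frac{(q-1)n}{192}.
\]
Taking the largest $q$ with $4^{q+2}\le m$ and adding candidates without supporters proves the theorem.
\end{proof}

\section{Discussion and open questions}\label{sec:discussion}

With approval ballots, the best worst-case stability factor of a ranking is constant when voters share a reading depth and $\Theta(\log\log m)$ when their depths may differ.
The theorem of Lin and Wang~\cite{linwang2026} supplies the first bound and is a main tool for the second, although the Phragm\'en ranking itself has worst-case delay $\Theta(\log m)$.
We have not optimized the constants, and the improvement of Theorem~\ref{thm:main} over $3+2\ln m$ is only asymptotic.

The doubly logarithmic bound does not extend to additive utilities.
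Consider the Condorcet cycle in which voters and candidates are both indexed by $\mathbb Z_m$, and voter $i$ values candidate $i+s$ at $2^{-s}$ for $0\le s<m$.
If $c$ lies $d$ steps after the nearest preceding member of $\sigma[k]$, then exactly $d$ voters prefer $\{c\}$ to $\sigma[k]$.
The prefix cuts the cycle into $k$ gaps of total length $m$, and a gap of length $g$ accounts for $g(g-1)/2$ such pairs of a voter and a candidate.
By Cauchy--Schwarz, there are at least $(m^2/k-m)/2$ pairs.
Summing over $k$ and averaging over $c$ shows that every ranking has delay at least $(\ln m-1)/2$.

Two questions remain for approval preferences.
Algorithm~\ref{alg:ranking} plans all scales together, and we do not know whether a rule that elects one candidate at a time from voter loads can have delay $o(\log m)$.
Our lower bound also uses very large alternatives, and it would be useful to determine the optimal delay when only sets $T$ of a given size are compared with the ranking.

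\paragraph{AI Disclosure.}
This manuscript, including its proofs, was produced by an AI system.

\end{document}
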